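# Sensor Noise and Context Length in Transformer-Actor-Critic MPC: Worst-Case Limits of Closed-Loop Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer that sets the cost of a Model Predictive Controller (MPC) is meant to keep a nonlinear loop contracting under both disturbances and sensor noise. We determine what exact contraction requires in the worst case, for discrete-time plants with bounded first and second derivatives and a uniform control contraction metric valid under disturbances of size $r$. For every integer $\alpha\ge1$ we construct a planar plant in this class with three properties. No continuous causal policy, whatever its memory, is contracting once $r$ is large and the noise exceeds a constant times $r^{-\alpha}$. Even without noise, a continuous policy that reads only a window of measurements needs of order $\log r$ samples. A time-invariant, incrementally stable actor driven only by measurements fails at every context length. Conversely, every unconstrained plant in the class is made contracting under noise $r^{-C}$ by a window of length $C\log r$, if the policy also receives a clock or its own past inputs. The constant $C$ comes from compactness and is not explicit.

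## 1. Introduction

In Actor-Critic MPC, a neural network chooses the cost of a receding-horizon problem (Romero et al., 2024). Marino, Modugno and Cognetti (2026) take this network to be a Transformer acting on a window of noisy measurements. They constrain it to be incrementally input-to-state stable ($\delta$ISS) and give a small-gain condition for contraction of the loop up to an additive offset. Their condition is only sufficient. It leaves open whether history makes contraction attainable, how much history is needed, and whether requiring a $\delta$ISS actor loses anything.

The natural hypothesis on the plant is a control contraction metric (CCM), which stabilizes every linearization by a gain that need not be a Jacobian (Manchester and Slotine, 2017). The usual CCM controller tracks a reference, but need not make arbitrary pairs of trajectories contract (Manchester and Slotine, 2014). Designs that achieve this use integrable gains or triangular structure (Zamani and Tabuada, 2011). Barbara et al. (2025) identify nonlinearity, partial observation and incremental stability together as the difficult case. They assume a contracting base controller and show that particular augmentations of it lose contraction. To our knowledge, these works give no limit on noise or context that holds for all controllers.

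This paper makes three contributions, for plants satisfying Assumption 1 below.

First, the $\delta$ISS requirement can rule out contraction. We give a plant with a Euclidean CCM on which every time-invariant $\delta$ISS actor driven only by measurements fails, even with exact measurements (Theorem 1). This is a nonlinear failure of strong stabilization (Youla et al., 1974). It cannot occur for stabilizable linear plants with measured state.

Second, large disturbances destroy the tolerance to sensor noise. On the same plant, noise of order $r^{-\alpha}$ defeats every continuous causal policy, and measurement windows shorter than a constant times $\log r$ fail without noise (Theorem 2). The closest precedent is Freeman (1995), where small sensor errors defeat every continuous static stabilizer. Our obstruction concerns incremental stability, and it survives unlimited memory and time variation.

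Third, these orders are attained. Every plant in the class admits a contracting policy with logarithmic context and polynomially small noise tolerance, given a clock or past inputs (Theorem 3). For bounded references, the clocked policy can be implemented by an actor and an unconstrained MPC layer (Corollary 1). The use of a clock follows the tradition of periodic feedback (Khargonekar et al., 1985; Coron, 1992). A related reset of memory appears for switched linear systems in Alves Lima et al. (2025).

## 2. Preliminaries and Problem Formulation

The plant and its measurement are

$$x_{k+1}=\Phi(x_k,u_k)+d_k,\qquad y_k=x_k+n_k, \tag{1}$$

with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. A reference satisfies $x^d_{k+1}=\Phi(x^d_k,u^d_k)$. Norms are Euclidean, and $A=\partial_x\Phi$, $B=\partial_u\Phi$.

Fix $r\ge2$, $\nu\ge0$, and a set $\mathcal D\ni0$ contained in the closed ball of radius $r$. The data $(x_0,d,n)$ are *admissible* if $|x_0-x_0^d|\le r$, $d_k\in\mathcal D$ and $|n_k|\le\nu$.

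**Assumption 1 (Uniform CCM).** The map $\Phi$ is $C^2$, with first and second derivatives bounded by $\ell\ge1$. There are $\rho\in(0,1)$, $\mu\ge1$, and $\mu$-Lipschitz $C^1$ matrix functions $M(x)$, $K(x,u)$ with $I\preceq M\preceq\mu^2I$ and $\|K\|\le\mu$, such that

$$(A+BK)^\top M\big(\Phi(x,u)+d\big)(A+BK)\preceq\rho^2M(x)\qquad\text{for all }x,\ u,\ d\in\mathcal D. \tag{2}$$

A *causal policy* is a sequence of continuous maps $u_k=\pi_k(y_0,\dots,y_k)$. This includes recurrent networks, time-varying laws, and laws that use their own past inputs. We distinguish two subclasses.

- A *measurement window* of length $L$ has the form $u_k=\pi_k(y_{k-L+1:k})$. It is *clocked* if $\pi_k$ depends on $k$ only through $k\bmod L$.
- An *input-fed window* of length $L$ has the form $u_k=\pi(y_{k-L+1:k},u_{k-L+1:k-1})$, with no dependence on $k$.

Both may read the reference over the same window, and may use a start-up rule until the window is full.

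**Definition 1 (Contraction).** The loop is *contracting* with gain $G$ and rate $\lambda<1$ if the differences between any two admissible trajectories satisfy

$$|\delta x_k|+|\delta u_k|\le G\Big(\lambda^k|\delta x_0|+\sum_{j\le k}\lambda^{k-j}\big(|\delta d_j|+|\delta n_j|\big)\Big). \tag{3}$$

This is exponential $\delta$ISS (Angeli, 2002). It has no additive offset, so our negative results do not contradict the practical bound of Marino et al. (2026).

Section 3 constructs the plant used in all lower bounds. Sections 4 and 5 state those bounds, and Section 6 gives policies that match their order. Proofs are in the Appendix.

## 3. A Plant with a Euclidean Control Contraction Metric

Identify $\mathbb R^2$ with $\mathbb C$, and let $S$ be the boundary of the square $[-1,1]^2$. Fix three smooth functions:

- A $2\pi$-periodic curve $\Gamma:\mathbb R\to S$ that runs once counterclockwise around $S$, pausing at the corners, with $\Gamma(\phi+\pi)=-\Gamma(\phi)$.
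- A cutoff $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[\frac12,2]$ and supported in $(\frac14,3)$.
- A map $\psi:\mathbb C\to\mathbb C$ supported in $\{3<|x|<40\}$, with $\psi(x)=x-10$ for $|x-10|\le5$ and $\psi(x)=(x-30)^2/2$ for $|x-30|\le5$.

Choose an integer $a\ge\max\{200,\ 3\sup|\chi'|,\ 2\sup\|D\psi\|\}$. For an integer $\alpha\ge1$, put $q=a^{1+\alpha}$. For $x\in\mathbb C$ and $u\in\mathbb R$, define

$$\varphi(x,u)=\chi(|x|)\,\Gamma(q\arg x+u)+\psi(x),\qquad \Phi(x,u)=\sum_{j\ge0}a^{j-1}\varphi\Big(\frac{x}{a^j},\frac{u}{a^j}\Big). \tag{4}$$

For this plant, the reference is the origin and $\mathcal D$ is the disc of radius $r$.

**Lemma 1.** Plant (4) satisfies Assumption 1 with $M=I$, $\rho=\frac12$, a gain $K(x)$, and constants $\ell,\mu$ independent of $r$.

The input can cancel any infinitesimal change of the phase $q\arg x$. A continuous input cannot cancel its winding around a circle. The next lemma accumulates this effect over several scales.

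**Lemma 2 (Winding).** Let $J\ge1$ and $\frac12\le|\xi|\le2$. Start (4) at $a^J\xi$ and apply $J$ steps without disturbance. Whatever the inputs, the endpoint $F(\xi)$ lies on $S$. If the inputs depend continuously on $\xi$, there are $\xi_1,\xi_2$ on the unit circle with

$$|\xi_1-\xi_2|\le2\pi q^{-J},\qquad F(\xi_2)=-F(\xi_1). \tag{5}$$

## 4. Incrementally Stable Actors

Say that a policy *settles* if, for each constant measurement sequence $y_k\equiv x\in S$, its output converges to a limit $\bar\pi(x)$ that is continuous in $x$.

Every time-invariant measurement window settles. So does a continuous time-invariant $\delta$ISS actor with compact state space, driven by a measurement window and followed by a continuous MPC solution map. Indeed, under a constant input, $\delta$ISS applied to the actor's trajectory and its time shifts shows that the trajectory is Cauchy. The input gain then makes its limit continuous in $x$. This is the architecture of Marino et al. (2026) with a constant reference.

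**Theorem 1 (No settling policy is contracting).** Consider plant (4) with $r\ge2$ and $\nu=0$. Under any settling policy there are two distinct constant state trajectories whose admissible disturbances converge to the same limit. In particular, the loop is not contracting.

For the actors just described, the loop therefore has two equilibria under one constant disturbance. Neither a longer window nor a larger network removes them.

## 5. Limits on Sensor Noise and Context Length

Theorem 1 can be avoided by using a clock. The following limits cannot.

**Theorem 2 (Noise and context barriers).** Consider plant (4), and suppose that either

**(a)** the policy is any continuous causal policy, and $\min\{\nu,1\}\ge2\pi a\,(2a/r)^\alpha$; or

**(b)** the policy is any continuous, possibly time-varying, measurement window of length $L\le\frac12(\log_a r-1)$, and $\nu=0$.

Then there are two admissible trajectories, with the same disturbances and the same noise, such that $|\delta x_k|\ge1$ for infinitely many $k$.

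The conclusion excludes even asymptotic convergence of trajectories to each other. Both parts use the same mechanism. A small part of the difference between two trajectories is hidden from the policy, by noise in (a) and by forgetting in (b). The policy cannot distinguish this part from a new disturbance, and Lemma 2 amplifies it to unit size.

**Remark 1.** For plant (4), $\|A+BK(x+n)\|\le\frac34$ whenever $|n|\le1/(4\ell\mu)$. The differential design thus tolerates a fixed noise level for every $r$. By (a), no policy tolerates that level when $r$ is large. A CCM that is robust to the sensor error therefore does not imply the existence of a contracting controller.

**Remark 2.** Part (a) also holds for a plant that is linear in the input and the disturbance, namely

$$x^+=\Phi(z,\eta)+d,\qquad z^+=x,\qquad \eta^+=u.$$

It satisfies Assumption 1 with $\rho^2=\frac34$, the gain $\delta u=K(x)\delta x$, and a multiple of the metric

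$$\tfrac32|\delta x|^2+|\delta z|^2+4\ell^2|\delta\eta-K(z)\delta z|^2 .$$

Take $z_0=0$, $\eta_0=0$ and $d_{2k}=0$. Then $x_{2k+1}=0$ and $x_{2k+2}=\Phi(x_{2k},u_{2k})+d_{2k+1}$. Apply the same noise to $x_{2k}$ and $z_{2k+1}$, and none elsewhere. Any causal policy then induces a causal policy for (4), to which (a) applies.

## 6. Closed-Loop Contraction with Logarithmic Context

We now consider an arbitrary plant satisfying Assumption 1. Integrating $K$ along a path of length $s$ gives a tracking law, but Grönwall's inequality bounds its Lipschitz constant only by $e^{Cs}$. We need a bound independent of $s$. It comes from a quantitative form of the skeleton argument of Michael (1956).

**Lemma 3 (Uniformly Lipschitz selection).** Let $\mathcal W$ be a compact convex subset of a Euclidean space, let $g:\mathbb R^p\times\mathcal W\to[0,\infty)$ be $\Lambda_0$-Lipschitz, and let $\eta>0$. Suppose that for each $z$ there is a continuous map $\mathcal H_z:[0,1]\times\mathcal W\to\mathcal W$ such that

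- $\mathcal H_z(1,\cdot)$ is the identity;
- $\mathcal H_z(0,\cdot)$ is a constant $w_z$ with $g(z,w_z)=0$;
- $g(z,\mathcal H_z(\tau,w))\le g(z,w)+\eta$ for all $\tau,w$.

Then there is a smooth $\sigma:\mathbb R^p\to\mathcal W$ with $g(z,\sigma(z))\le(4p+1)\eta$, whose Lipschitz constant is bounded in terms of $(p,\mathcal W,\Lambda_0,\eta)$ only.

No regularity of $\mathcal H_z$ in $z$ is required. We apply the lemma to the gains along a chain of intermediate states. This chain is a discrete version of the paths used by Manchester and Slotine (2017) and Wang and Manchester (2019).

**Lemma 4 (Tracking at one scale).** Suppose that the bounds of Assumption 1 hold, and that (2) holds for $d$ in a set $\mathcal D_0$. There are $N,\Lambda$, depending only on $(n_x,n_u,\ell,\mu,\rho)$, such that for each $s>0$ there are $\Lambda$-Lipschitz $C^1$ maps

$$v_t=v^s_t(e,\bar x_0,\bar u_{0:t},d_{0:t-1}),\qquad0\le t<N,$$

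which vanish when $e=0$ and have the following property. Let $|e|\le s$ and $d_t\in\mathcal D_0$. Let $\bar x$ and $x$ start at $\bar x_0$ and $\bar x_0+e$, with inputs $\bar u_t$ and $\bar u_t+v_t$ and the same disturbances. Then

$$|x_t-\bar x_t|+|v_t|\le\Lambda s\quad(t<N),\qquad|x_N-\bar x_N|\le s/2 .$$

The policy reconstructs past disturbances, as in disturbance-feedback parameterizations (Barbara et al., 2025). It starts one simulated plant at each recent time and makes each simulation track the next younger one. After $O(\log r)$ steps the oldest difference is small enough for the linear gain $K$ to handle.

**Theorem 3 (Achievability).** Let Assumption 1 hold and let $\lambda\in(\rho,1)$. There is a constant $C$, depending only on $(n_x,n_u,\ell,\mu,\rho,\lambda)$, with the following property. There exist both a $C^1$ input-fed window and a $C^1$ clocked measurement window, of length $L\le C\log r$, such that for every reference:

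1. the reference is a closed-loop solution when $d=0$ and $n=0$;
2. for $\nu=r^{-C}$, the loop is contracting with rate $\lambda$ and gain $G\le r^C$.

Fix constants $\ell,\mu$ large enough to include plant (4). Over planar single-input plants with these constants and $\rho=\frac12$, Theorems 2 and 3 give

$$\text{worst-case noise tolerance}=r^{-\Theta(1)},\qquad\text{worst-case measurement window}=\Theta(\log r).$$

Since $\alpha$ is arbitrary, no single noise exponent works for all $\ell,\mu$.

Finally, consider an MPC layer with $\omega_i=(x_{i|k},u_{i|k})$ and no inequality constraints:

$$\min_\omega\ \sum_{i=0}^T\big(\omega_i^\top Q_i\omega_i+P_i^\top\omega_i\big)\quad\text{subject to}\quad x_{0|k}=y_k,\quad x_{i+1|k}=\Phi(x_{i|k},u_{i|k}). \tag{6}$$

**Corollary 1 (Realization by an actor and MPC).** Under Assumption 1, let the reference be bounded and fix $T\ge1$. Take any class of $C^1$ actors that is $C^1$-dense on compact sets. Some actor in the class, reading $k\bmod L$ and the measurement and reference windows, makes (6) with $Q_i=I$ contracting, with the $L$, $\nu$ and $\lambda$ of Theorem 3.

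One such class is a residual Transformer block followed by a $\tanh$ network on all tokens. The block can be the identity, and the network is $C^1$-dense (Hornik, 1991). The resulting actor has finite memory, so it is itself $\delta$ISS on bounded inputs.

## 7. Conclusion

For plants with a uniform CCM, history makes exact contraction attainable under disturbances of any size for which the metric is valid. A time-invariant $\delta$ISS actor on measurements alone can fail, whereas a clock or past inputs always suffice. In the worst case, measurement windows must grow logarithmically with the disturbance size, and the sensor error must shrink polynomially for every continuous policy.

The upper and lower constants are not matched, and the upper constant is not explicit. The context lower bound does not cover input-fed windows. Theorem 3 does not treat state or input constraints, and Corollary 1 does not show that training finds the required actor.

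## Appendix

### A.1 Proof of Lemma 1

The $j$-th term of (4) is supported in $a^j/4<|x|<40a^j$, and these annuli are disjoint. Its first and second derivatives are those of $\varphi$ multiplied by $a^{-1}$ and $a^{-1-j}$. They are therefore uniformly bounded.

Take a smooth $\tilde\chi$ supported in $(\frac14,3)$ and equal to $1$ on the support of $\chi$. Set

$$K(x)=-q\sum_{j\ge0}a^j\,\tilde\chi(|x|/a^j)\,(\nabla\arg x)^\top .$$

Since $\nabla\arg x$ is homogeneous of degree $-1$, both $K$ and its derivative are bounded.

Where $|x|/a^j$ lies in the support of $\chi$, the variation $\delta u=K\delta x$ leaves the phase $q\arg x+u/a^j$ unchanged. Hence $\|A+BK\|\le\sqrt2\sup|\chi'|/a\le\frac12$ there. Elsewhere $B=0$ and $\|A\|\le\sup\|D\psi\|/a\le\frac12$. ∎

### A.2 Proof of Lemma 2

If $\frac12\le|x|/a^j\le2$, then $\Phi(x,u)=a^{j-1}\Gamma(q\arg x+u/a^j)$. Points of $S$ have modulus in $[1,\sqrt2]$. By induction, the state after $t$ steps lies on $a^{J-t}S$ for $1\le t\le J$.

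Let $\xi=e^{i\theta}$ with $0\le\theta\le2\pi$. Each input is a continuous real function with equal values at the two endpoints. Each step therefore multiplies the winding number of the state by $q$. Thus $F(e^{i\theta})=\Gamma(\phi(\theta))$ for a continuous $\phi$ with $\phi(2\pi)-\phi(0)=2\pi q^J$.

On one of $q^J$ equal subintervals, $\phi$ increases by at least $2\pi$. That subinterval contains two points whose phases differ by exactly $\pi$, which gives (5). ∎

### A.3 Proof of Theorem 1

We first show that the map

$$f(x)=x-\Phi(x,\bar\pi(x))=x-a^{-1}\Gamma\big(q\arg x+\bar\pi(x)\big)$$

is not injective on $S$. The phase increases by $2\pi q$ around $S$, so it increases by at least $2\pi q/4$ along some edge $E$. Suppose that $E$ is horizontal. If it is vertical, exchange the coordinates in what follows.

The edge contains $m\ge\lfloor q/4\rfloor-1$ disjoint closed intervals $E_i$ on each of which $\Gamma$ stays on the top side of $S$ and moves from one corner to the other. To obtain them, take each full phase interval of the top side that is crossed. End $E_i$ at the first visit to its upper endpoint, and start $E_i$ at the last earlier visit to its lower endpoint.

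All the sets $f(E_i)$ lie on one horizontal line, with abscissa in $[-2,2]$. Each is an interval of length at least $2/a-|E_i|$. If $f$ were injective, these intervals would be disjoint. Since $\sum_i|E_i|\le2$, we would get $2m/a-2\le4$, or $m\le3a$. But $q\ge a^2$ and $a\ge200$ give $m\ge50a-1$.

So there are $x\ne x'$ in $S$ with $f(x)=f(x')$. Hold one trajectory at $x$ by choosing $d_k=x-\Phi(x,u_k)$, and hold another at $x'$ in the same way. Both disturbance sequences have modulus at most $2$. Both converge to $f(x)$, because the policy settles. The right side of (3) then tends to zero, while $|\delta x_k|=|x-x'|>0$. ∎

### A.4 Proof of Theorem 2

We build two trajectories $x,x'$ in cycles. At the first time $k$ of each cycle, the difference $v=x'_k-x_k$ will satisfy $1\le|v|\le3$.

For $k=0$ we take $v=1$ and choose $x_0$ freely. In later cycles, both states will lie on $S$ before $d_{k-1}$ is added. A common disturbance $d_{k-1}$ of modulus at most $33$ can then place $x_k$ anywhere in $|x-30|\le1$. This changes neither $v$ nor any earlier measurement.

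If $x_k=30+h$ with $|h|\le1$, both states lie where $\psi$ is quadratic. Whatever the inputs,

$$x'_{k+1}-x_{k+1}=(hv+v^2/2)/a. \tag{7}$$

**Part (a).** We may assume $\nu\le1$. The hypothesis forces $r>2a$. Put $J=\lfloor\log_a(r/2)\rfloor\ge1$. Then $a^J>r/(2a)$, so

$$2\pi a^{J+1}q^{-J}=2\pi a^{1-\alpha J}\le\nu. \tag{8}$$

Take $x_k=30+h$ and $n_k=-h$, where $|h|\le\nu$ is still to be chosen. The measurements are $y_k=30$ and $y'_k=30+v$, whichever $h$ we choose. The rest of the cycle has no noise.

Fix the measurement history of $x'$ through time $k$. Let $F'(\xi)$ be the result of $J$ undisturbed closed-loop steps from $x'_{k+1}=a^J\xi$. The inputs depend continuously on $\xi$, so Lemma 2 gives $\xi_1,\xi_2$ satisfying (5) for $F'$. Choose $d_k$ so that

$$x_{k+1}=a^J\xi_1-v^2/(2a).$$

By (7), $x'_{k+1}=a^J\xi_1+hv/a$. The choice $h=0$ gives $a^J\xi_1$. The choice $h=a^{J+1}(\xi_2-\xi_1)/v$ gives $a^J\xi_2$, and it satisfies $|h|\le\nu$ by (5) and (8).

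Now run $J$ undisturbed steps. The first trajectory has the same measurements for both choices of $h$. Also, $x_{k+1}/a^J$ is within $\frac12$ of the unit circle. It therefore ends at the same point $F\in S$ for both choices.

The second trajectory ends at $F'(\xi_1)$ or $-F'(\xi_1)$. These points are at least $2$ apart, so one of them is at distance at least $1$ from $F$. Choose the corresponding $h$. The new difference is at most $\operatorname{diam}S<3$, and the next cycle starts at time $k+J+1$.

All disturbances and initial states have modulus at most $\max\{34,a^J+1\}\le r$. Repeating the cycle proves (a).

**Part (b).** Put $J=L+1$, so that $a^{J+L}\le r$. Take $x_k=30+h$ with $|h|\le1$. For $|\xi|\le2$, consider the sequence

$$x_{k+t}=a^{J+L-t}(10+\xi)\quad(1\le t<L),\qquad x_{k+L}=a^J\xi. \tag{9}$$

We have $\Phi(a^j(10+\xi),u)=a^{j-1}\xi$ for every $u$. Hence (9) is generated by disturbances $d_{k+1},\dots,d_{k+L-1}$ that depend neither on $\xi$ nor on the inputs. The disturbance $d_k$ selects $\xi$. By (7), the second trajectory then has the form (9) with

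$$\xi'=\xi+a^{-(J+L)}(hv+v^2/2).$$

From time $k+L$ on, the window contains only samples taken after time $k$. The result of the next $J$ undisturbed steps is therefore $F(\xi)$ for the first trajectory and $F(\xi')$ for the second, where $F$ does not depend on $h$.

Take $\xi_1,\xi_2$ from Lemma 2 and set $\xi=\xi_1-a^{-(J+L)}v^2/2$. The choices $h=0$ and $h=a^{J+L}(\xi_2-\xi_1)/v$ give $\xi'=\xi_1$ and $\xi'=\xi_2$. The second choice is allowed because $|h|\le2\pi a^{L-\alpha J}\le2\pi/a<1$.

As in (a), one choice ends the cycle with both states on $S$, at distance between $1$ and $3$. All disturbances and initial states have modulus at most $13a^{J+L-1}\le r$. Repeating the cycle proves (b). ∎

### A.5 Proof of Lemma 3

Tile $\mathbb R^p$ by cubes of diameter $\eta/\Lambda_0$, and put $\sigma(z)=w_z$ at the vertices. We extend $\sigma$ over the $j$-skeleton for $j=1,\dots,p$. At stage $j$ we maintain $g(z,\sigma(z))\le4j\eta$, and a common Lipschitz bound on all $j$-faces that depends only on the stated data.

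*A continuous extension.* Let $Q$ be a $j$-face with centre $c$. Put $f=\sigma|_{\partial Q}$ and $\gamma=g(c,\cdot)$, so that $\gamma\circ f\le(4j-3)\eta$.

The map $f$ has a uniform Lipschitz bound $\Lambda'$. Points on adjacent facets are joined within $\partial Q$ by a path at most twice their distance. Points on opposite facets are at least one side length apart, and $\mathcal W$ is bounded.

The formula $F(c+\tau(z-c))=\mathcal H_c(\tau,f(z))$, for $z\in\partial Q$, gives a continuous extension $F:Q\to\mathcal W$ with

$$\gamma\circ F\le(4j-2)\eta. \tag{10}$$

*A uniformly Lipschitz extension.* Identify all $j$-faces with one cube $Q$. Let $\mathcal E$ be the set of all pairs $(f,\gamma)$ such that:

- $f:\partial Q\to\mathcal W$ is $\Lambda'$-Lipschitz;
- $\gamma:\mathcal W\to[0,\infty)$ is $\Lambda_0$-Lipschitz and vanishes somewhere;
- $f$ has a continuous extension satisfying (10).

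The set $\mathcal E$ does not depend on $g$. By the Arzelà–Ascoli theorem it is totally bounded in the supremum norm. Put $\epsilon=\eta/(1+3\Lambda_0)$ and choose a finite $\epsilon$-net $(f_i,\gamma_i)$ inside $\mathcal E$. For each $i$, fix an extension $F_i$ satisfying (10), and a Lipschitz map $\tilde F_i$ within $\epsilon$ of $F_i$.

Given $(f,\gamma)\in\mathcal E$, choose a net point within $\epsilon$. On $\partial Q$, the map $b=f-\tilde F_i$ is Lipschitz and bounded by $2\epsilon$. Extend it to $Q$ with the same two bounds, using Kirszbraun's theorem and projection onto a ball. Let $\hat F$ be the projection of $\tilde F_i+b$ onto $\mathcal W$.

Then $\hat F=f$ on $\partial Q$ and $|\hat F-F_i|\le3\epsilon$. It follows that $\gamma\circ\hat F\le(4j-1)\eta$. The net is finite, so the Lipschitz constant of $\hat F$ is uniformly bounded. Setting $\sigma=\hat F$ gives $g(z,\sigma(z))\le4j\eta$ on $Q$.

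After stage $p$, the map $\sigma$ is globally Lipschitz. Mollify it so that it changes by at most $\eta/\Lambda_0$. This preserves its Lipschitz bound and, by convexity, keeps its values in $\mathcal W$. ∎

### A.6 Proof of Lemma 4

Fix $\rho'=\min\{2\rho,(1+\rho)/2\}$ and $\kappa=2\mu^2$. Let $\varrho$ be the Riemannian distance of $M$, and put

$$\bar\varrho(x,x')=\sup_{d\in\mathcal D_0}\varrho(x+d,x'+d).$$

Both are metrics lying between $|x-x'|$ and $\mu|x-x'|$.

*One link.* Fix $x\ne x'$ and put $\Delta=x'-x$. Choose a path $\gamma$ from $x$ to $x'$ of $M$-length at most $(\rho'/\rho)\varrho(x,x')$. Solve $\dot u=K(\gamma,u)\dot\gamma$ along it from an initial value $u$, and call the final value $u+h(u)$.

The map $h$ is continuous and $|h(u)|\le\kappa|\Delta|$. So $W^\circ(u)=h(u)\Delta^\top/|\Delta|^2$ is continuous in $u$, with Frobenius norm at most $\kappa$. Integrating (2) along the path gives

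$$\bar\varrho\big(\Phi(x,u),\Phi(x',u+W^\circ(u)\Delta)\big)\le\rho'\varrho(x,x'). \tag{11}$$

For $x=x'$, take $W^\circ=0$.

*A chain of links.* Choose $N$ with $\mu(\rho')^N\le\frac14$. Let $p$ be the largest dimension of the argument

$$\theta=(e,\bar x_0,\bar u_{0:t},d_{0:t-1}),\qquad t<N.$$

Put $b=\ell(1+\kappa)$ and $\eta=2\mu b^N/m$, where the integer $m$ is so large that $N(4p+1)\eta\le\frac14$. This is possible because $p$ does not depend on $m$.

Fix a smooth Lipschitz map $\mathrm{cl}$ that is the identity on the unit ball and has norm at most $2$. For $0\le i\le m$, define

$$x^i_0=\bar x_0+\frac im\,s\,\mathrm{cl}(e/s),\qquad u^i_t=\bar u_t+\sum_{j=1}^iW^j_t\big(x^j_t-x^{j-1}_t\big),\qquad x^i_{t+1}=\Phi(x^i_t,u^i_t)+d_t .$$

The gains $W_t=(W^1_t,\dots,W^m_t)$ lie in the product $\mathcal W$ of $m$ Frobenius balls of radius $\kappa$. For any such gains,

$$|x^i_t-x^{i-1}_t|\le2b^ts/m. \tag{12}$$

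*Choice of gains.* Suppose that the gains before time $t$ have been chosen, and that the $x^i_t$ are Lipschitz in $\theta$, uniformly in $s$. At $\theta=sz$, set

$$g(z,W)=\frac1s\sum_{i=1}^m\Big[\bar\varrho\big(\Phi(x^{i-1}_t,u^{i-1}_t),\Phi(x^i_t,u^i_t)\big)-\rho'\varrho(x^{i-1}_t,x^i_t)\Big]_+ .$$

By (12), $g$ is Lipschitz in $(z,W)$ uniformly in $s$, and each link contributes at most $\eta$.

Fix $z$, and let $W_i^\circ$ be the map from (11) for link $i$. Define $\tilde W=\mathcal H_z(\tau,W)$ recursively in $i$ by

$$\tilde W^i=c_iW^i+(1-c_i)W_i^\circ(\tilde u^{i-1}),\qquad c_i=\min\{1,[m\tau-i+1]_+\},$$

where $\tilde u^{i-1}$ is computed from $\tilde W^1,\dots,\tilde W^{i-1}$.

An initial run of links is unchanged and keeps its contribution. At most one link is mixed, and it contributes at most $\eta$. All later links contribute zero by (11). At $\tau=0$ the result does not depend on $W$ and has $g=0$.

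Lemma 3 now gives a smooth choice $W_t=\sigma(\theta/s)$ with $g\le(4p+1)\eta$. Its Lipschitz constant in $\theta$ is $O(1/s)$, and by (12) it multiplies vectors of size $O(s)$. So $u^i_t$ and $x^i_{t+1}$ are again Lipschitz uniformly in $s$, which closes the induction.

*Conclusion.* Put $v_t=u^m_t-\bar u_t$. It vanishes when $e=0$, because all points of the chain then coincide. If $|e|\le s$, the ends of the chain are $\bar x_t$ and $x_t$, and (12) gives the first bound.

The length $\mathcal L_t=\sum_i\varrho(x^{i-1}_t,x^i_t)$ satisfies

$$\mathcal L_0\le\mu s,\qquad\mathcal L_{t+1}\le\rho'\mathcal L_t+(4p+1)\eta s .$$

Hence $|x_N-\bar x_N|\le\mathcal L_N\le s/2$. ∎

### A.7 Proof of Theorem 3

All constants below depend only on the data listed in the theorem. Since $M(x+h)\preceq(1+\mu|h|)M(x)$, we may raise $\rho$ slightly, keeping $\rho<\lambda$, so that (2) holds on the closed $\delta_0$-neighbourhood $\mathcal D_0$ of $\mathcal D$. Here $\delta_0\in(0,1]$ is a constant. Fix $\rho<\rho_1<\lambda_1<\lambda$.

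Steps 1–3 assume exact measurements, $d_k\in\mathcal D_0$, and $|x_0-x^d_0|\le R$. The radius $R\ge2r$ is fixed in Step 2.

**Step 1: simulated plants.** For $b\ge0$, define a trajectory $(X^b_k,U^b_k)_{k\ge b}$ driven by the true disturbances. It starts from $(X^b_b,U^b_b)=(x^d_b,u^d_b)$, so

$$X^b_{b+1}-X^{b+1}_{b+1}=d_b.$$

From time $b+1$ on, it tracks $(X^{b+1},U^{b+1})$ by Lemma 4. It uses successive blocks of $N$ steps with scales $s_b,s_b/2,s_b/4,\dots$, where $s_b=2r$.

One further trajectory starts from $X^{-1}_0=x_0$ and tracks $X^0$ in the same way, with $s_{-1}=R$. For $k\ge b+1$, Lemma 4 gives

$$|X^b_k-X^{b+1}_k|+|U^b_k-U^{b+1}_k|\le2\Lambda s_b\,2^{-(k-b)/N}. \tag{13}$$

These definitions form a recursion on the age $k-b$. Each pair is a uniformly Lipschitz $C^1$ function of a bounded number of disturbances and younger pairs.

It follows that $(X^b_k,U^b_k)$ depends only on $d_{b:k-1}$ and the reference over that interval, with Lipschitz constant at most $C^{k-b+1}$. For $b=-1$, the initial state takes the place of $d_{-1}$. For $b\ge0$, the function depends on $b$ and $k$ only through the age.

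**Step 2: the input-fed policy.** For an integer $H$, put $b(k)=\max\{k-H,-1\}$ and $(\bar x_k,\bar u_k)=(X_k^{b(k)},U_k^{b(k)})$. Apply

$$u_k=\bar u_k+K(\bar x_k,\bar u_k)(x_k-\bar x_k). \tag{14}$$

The policy recovers $d_j=x_{j+1}-\Phi(x_j,u_j)$. So (14) is an input-fed window of length $H+1$. If $x_0=x_0^d$ and $d=0$, every simulated plant equals the reference, which proves claim 1.

The error $e_k=x_k-\bar x_k$ satisfies $e_0=0$ and

$$e_{k+1}=E(\bar x_k,\bar u_k,e_k)+\varepsilon_k,$$

where

$$E(\bar x,\bar u,e)=\Phi\big(\bar x+e,\bar u+K(\bar x,\bar u)e\big)-\Phi(\bar x,\bar u),\qquad\varepsilon_k=X^{b(k)}_{k+1}-X^{b(k+1)}_{k+1}.$$

By (13), $|\varepsilon_k|\le2\Lambda R\,2^{-H/N}$.

Write $|\cdot|_k$ for the norm defined by $M(\bar x_k)$. The derivative $\partial_eE$ differs from $A+BK$ by $O(|e|)$. Also, $\bar x_{k+1}$ differs from $\Phi(\bar x_k,\bar u_k)+d_k$ by $|\varepsilon_k|$. By (2), there is therefore a constant $\delta_1\in(0,1]$ with the following property. If $|\varepsilon_k|\le\delta_1$, then $E(\bar x_k,\bar u_k,\cdot)$ is $\rho_1$-Lipschitz from $|\cdot|_k$ to $|\cdot|_{k+1}$ on the ball $|e|\le\delta_1$.

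Choose $H=O(\log R)$ so that $\mu|\varepsilon_k|\le(1-\rho_1)\delta_1$. Induction gives $|e_k|\le|e_k|_k\le\delta_1$. Summing (13) over $b$ and using $X^k_k=x^d_k$, we get

$$|x_k-x_k^d|\le C_1r+2\Lambda R\,2^{-k/N}, \tag{15}$$

where $C_1\ge1$ does not depend on $R$. Fix $R=2C_1r$.

Now compare two trajectories, using the norms $|\cdot|_k$ of the first. The map $E$ is uniformly Lipschitz in $(\bar x,\bar u)$ for $|e|\le1$, so

$$|\delta e_{k+1}|_{k+1}\le\rho_1|\delta e_k|_k+C\big(|\delta\bar x_k|+|\delta\bar u_k|+|\delta\varepsilon_k|\big).$$

By Step 1, the last three terms involve only disturbances from the last $H+1$ steps, and $x_0$ when $k<H$. Their Lipschitz constants are at most $C^{H+2}$. Summing the recursion gives

$$|\delta x_k|+|\delta u_k|\le G_0\Big(\rho_1^k|\delta x_0|+\sum_{j<k}\rho_1^{k-j}|\delta d_j|\Big),\qquad1\le G_0\le r^{C}. \tag{16}$$

**Step 3: the clocked policy.** Restart (14), with its start-up rule, at every multiple of $L$. Within a period, the policy recomputes its earlier inputs from the measurements of that period. It is therefore a clocked measurement window, and it still satisfies claim 1.

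Choose $L=O(\log r)$ so that $2\Lambda2^{-L/N}\le\frac12$ and $G_0\rho_1^L\le\lambda_1^L$. By (15), each restart occurs within distance $R$ of the reference. We can therefore chain (16) over the periods. With $G_1=G_0^2$, both policies satisfy

$$|\delta x_k|+|\delta u_k|\le G_1Z_k,\qquad Z_0=|\delta x_0|,\quad Z_{k+1}=\lambda_1\big(Z_k+|\delta d_k|\big). \tag{17}$$

**Step 4: sensor noise.** Run either policy on $y_k$. Then $y_{k+1}=\Phi(y_k,u_k)+\hat d_k$, where

$$\hat d_k=d_k+n_{k+1}+\Phi(y_k-n_k,u_k)-\Phi(y_k,u_k). \tag{18}$$

Take $\nu=r^{-C}$ so small that $(1+\ell)\nu\le\delta_0/2$ and $\lambda_1(1+2\ell\nu G_1)\le\lambda$. Then $\hat d_k\in\mathcal D_0$ and $|y_0-x_0^d|\le R$. So (17) applies with $(y,\hat d)$ in place of $(x,d)$.

The derivative bounds on $\Phi$ give

$$|\delta\hat d_k|\le|\delta d_k|+|\delta n_{k+1}|+\ell|\delta n_k|+\ell\nu\big(|\delta y_k|+|\delta u_k|\big).$$

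Hence

$$Z_{k+1}\le\lambda_1(1+\ell\nu G_1)Z_k+|\delta d_k|+|\delta n_{k+1}|+\ell|\delta n_k|. \tag{19}$$

Iterating (19) and using $|\delta x_k|\le|\delta y_k|+|\delta n_k|$ proves (3), with $G$ at most a constant times $G_1$. Since $r\ge2$, enlarging $C$ gives all the stated bounds. ∎

### A.8 Proof of Corollary 1

*The MPC layer.* Write $\omega(y,U)$ for the predicted trajectory from $y$ under the input sequence $U$. With $Q_i=I$ and $P=-2\hat\omega$, problem (6) minimizes $|\omega(y,U)-\hat\omega|^2$ over $U$. This cost is coercive.

If $\hat\omega=\omega(y,\hat U)$, the minimizer is $\hat U$, and the Hessian there is at least $2I$. If $\hat\omega$ is within $\epsilon'$ of $\omega(y,\hat U)$, every minimizer is within $2\epsilon'$ of $\hat U$. For small $\epsilon'$, the Hessian is at least $I$ on that ball, uniformly for $(y,\hat U)$ in a compact set. The minimizer is then unique, and it is $C^1$ in $(y,\hat\omega)$ by the implicit function theorem.

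*The actor.* Let $\pi$ be the clocked policy. By (15), all windows arising in Step 3 lie in a fixed closed ball. On this ball, and for each of the $L$ clock values, let the actor approximate in $C^1$ the map

$$\text{window}\longmapsto-2\,\omega\big(y_k,(\pi_k,0,\dots,0)\big).$$

For any $\epsilon>0$, a close enough approximation makes the applied input equal to $\pi_k+w_k$. Here $|w_k|\le\epsilon$, and $w_k$ is an $\epsilon$-Lipschitz function of the window on that ball.

*The closed loop.* Replace (18) by

$$\hat d_k=d_k+n_{k+1}+\Phi(y_k-n_k,\pi_k+w_k)-\Phi(y_k,\pi_k).$$

If $\ell\epsilon\le\delta_0/2$, induction shows that $\hat d_k\in\mathcal D_0$ and that the windows remain in the ball. So (17) applies to $(y,\pi,\hat d)$.

Since $Z_j\le\lambda_1^{-(k-j)}Z_k$ for $j\le k$, we have $|\delta w_k|\le\epsilon G_1L\lambda_1^{-L}Z_k$. The coefficient of $Z_k$ in (19) therefore increases by at most $\lambda_1\ell\epsilon G_1(1+L\lambda_1^{-L})$. If $\epsilon(1+L\lambda_1^{-L})\le\nu$, this coefficient remains at most $\lambda$, and (3) follows as in Step 4. ∎
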